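# When Discarding Is Optimal: Realistic Transmission of Uniform Sources over Symmetric Channels without Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without common randomness, source-channel separation can fail under a block-level perception constraint. The standard counter-example uses the channel once per source symbol. We ask what the optimal scheme becomes when there are fewer channel uses than source symbols. Consider a uniform $q$-ary source under Hamming distortion and perfect block-level realism, sent without common randomness over a $q$-ary symmetric channel with error probability $p\le 1-1/q$. We show that it is exactly optimal, at every block length, to send as many symbols as fit without coding and discard the rest, provided that $q\ge3$ and $p\ge\frac{2q-3}{q(q-1)}$, or that $q=2$ and $p\ge0.49$. When the capacity is positive, the resulting distortion lies strictly between that of separate coding and the optimum with common randomness. Some condition on the noise is necessary, and for large $q$ ours is within a factor $O(\log q)$ of the best possible.

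## I. Introduction

In classical lossy transmission, an uncoded scheme is optimal only when the source and the channel are suitably matched [1]. A uniform source and a symmetric channel are matched at one channel use per symbol. With fewer channel uses, the source should be compressed. Dropping the symbols that do not fit is strictly suboptimal, because the rate-distortion function is strictly convex.

A perception constraint [2] also requires the reconstruction to be distributed like the source. Tian, Chen, and Narayanan [3] studied this requirement for an arbitrary mismatch factor $\kappa$, the number of channel uses per source symbol. Under regularity conditions, they proved that separation is optimal if perception is measured per symbol (weak sense), or if it is measured on the block (strong sense) and common randomness is available. For the remaining case, they showed that separation fails, using an example from [4]: a uniform bit sent uncoded over a binary symmetric channel at $\kappa=1$.

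That example needs no new converse, since the uncoded scheme meets Shannon's bound. In this work, we ask what happens to it when $\kappa<1$. Coding gives a compression gain, while uncoded transmission lets the channel noise supply the randomness that realism demands. One might therefore expect a hybrid scheme to be best. We show instead that, for a uniform source on a sufficiently noisy symmetric channel, **coding gains nothing: it is optimal to drop the symbols that do not fit.** For an alphabet of $256$ letters, a symbol error probability of $0.78\%$ is enough. For the binary alphabet, a different and harder argument is needed, and we prove the result for crossover probabilities in $[0.49,0.5]$.

The closest work is that of Qu, Li, Chen, Yu, and Wang [4]; see also [5] for Gaussian vectors. They give hybrid schemes, and identify the optimum in matched examples where it equals the optimum with common randomness. For a noiseless link, the optimum follows from Saldi, Linder, and Yüksel [6]. To our knowledge, the optimum has not previously been determined in a case where it differs from both the separation value and the common randomness value.

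Our proofs borrow several tools. Splitting a channel into a cascade and bounding the information on both sides appears in the channel simulation converse of Haddadpour et al. [7]. For $q\ge3$, we make such a bound tight by splitting at the critical point of the mean-field Potts model [8]. For $q=2$, we combine Marton's coupling [9] with an estimate in the spirit of the Friedgut–Kalai–Naor theorem [10]. The binary result resembles the high-noise optimality of dictator functions [11], but here there are arbitrarily many output bits and the channel input has an arbitrary distribution.

Section II sets up the problem. Section III states the optimality results, and Section IV compares discarding with separate coding. Section V contains the proofs, and Section VI concludes. The main inequality for the binary case is proved in the appendix.

## II. Preliminaries and Problem Definitions

### A. Notation and Preliminaries

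Logarithms are natural, $h$ is the binary entropy function, and $u$ denotes the uniform distribution on the relevant set. The source is i.i.d. uniform on an alphabet $\mathcal S$ of size $q\ge2$. The channel is memoryless, with input and output alphabet $\mathcal S$ and

$$W_\rho(y|x)=\rho\,\mathbf 1\{y=x\}+\frac{1-\rho}{q},\qquad 0\le\rho\le1 .$$

Its error probability is $p=(1-\rho)(q-1)/q$. The cascade of $W_\tau$ and $W_\sigma$ is $W_{\tau\sigma}$. The capacity of $W_t$ is

$$C(t)=\frac{1+(q-1)t}{q}\ln\big(1+(q-1)t\big)+\frac{(q-1)(1-t)}{q}\ln(1-t),$$

which is increasing and strictly convex on $[0,1]$. Set $\gamma_2=1/2$, and for $q\ge3$ set

$$t_q=\frac{q-2}{q-1},\qquad \gamma_q=\frac{C(t_q)}{t_q^2}=\frac{(q-1)^2}{q(q-2)}\ln(q-1).$$

The distortion is $\delta(s,\hat s)=\mathbf 1\{s\ne\hat s\}$. It is convenient to work with the *agreement*

$$a(s,\hat s)=1-\frac{q}{q-1}\,\delta(s,\hat s),$$

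which has mean $0$ for a blind guess and mean $\rho$ across $W_\rho$. The perception measure $d_n$ is the Hamming transport distance, that is, the minimum of $\sum_i\mathbb E\,\delta(S_i,\hat S_i)$ over couplings of its two arguments. It satisfies Assumptions 1 and 2 of [3], by product couplings and the triangle inequality.

### B. Achievable Regions

**Definition 1.** An $(n,m)$ *code* consists of a stochastic encoder $P_{X^m|S^n}$ and a stochastic decoder $P_{\hat S^n|Y^m}$, which share no randomness. It is *realistic* if $\hat S^n$ is uniform on $\mathcal S^n$.

As in [3], $\hat{\mathcal J}$ is the closure of the set of pairs $(D,P)$ such that, for all large $n$, some code satisfies

$$m\le\kappa n,\qquad \frac1n\sum_{i=1}^n\mathbb E\,\delta(S_i,\hat S_i)\le D,\qquad \frac1n d_n(P_{S^n},P_{\hat S^n})\le P .$$

Allowing common randomness gives the region $\mathcal J$. Replacing the channel by a noiseless description of entropy rate $\kappa C(\rho)$, without common randomness, gives the separate coding region $\hat{\mathcal J}'$. We write the least distortion at $P=0$ as $\frac{q-1}{q}(1-A)$, with $A=A_{\rm joint}$, $A_{\rm cr}$, and $A_{\rm sep}$ for these three regions, respectively.

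**Definition 2.** For $m\le n$, the *discarding code* sends $X^m=S^m$ and outputs $Y^m$ followed by $n-m$ fresh uniform symbols.

This code is realistic, and its total expected agreement is $\rho m$.

## III. Optimality of Discarding

### A. Nonbinary Alphabets

**Theorem 1.** *Let $q\ge3$ and $\rho\le t_q^2$, that is, $\frac{2q-3}{q(q-1)}\le p\le\frac{q-1}{q}$. For all $n$ and $m$, every realistic $(n,m)$ code satisfies*

$$\sum_{i=1}^n\mathbb E\,a(S_i,\hat S_i)\le\rho m. \tag{1}$$

The lower limit on $p$ is $5/12$ for $q=4$, about $0.121$ for $q=16$, and about $0.0078$ for $q=256$.

### B. The Binary Alphabet

At $q=2$ the range in Theorem 1 shrinks to a point. Its method of proof gives $2C(\sqrt\rho)=\rho+\rho^2/6+\cdots$ in place of $\rho$, which leaves room for a coding gain. The next theorem rules out this gain at high noise.

**Theorem 2.** *Let $q=2$ and $\rho\le1/50$, that is, $0.49\le p\le0.5$. For all $n$ and $m$, every realistic $(n,m)$ code satisfies (1).*

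**Corollary 1.** *Under the hypotheses of either theorem, let $\kappa\le1$ and*

$$D^*=\kappa p+(1-\kappa)\frac{q-1}{q}.$$

*Then $(D^*,0)\in\hat{\mathcal J}$, and every $(D,P)\in\hat{\mathcal J}$ satisfies $D+P\ge D^*$. In particular, $A_{\rm joint}=\kappa\rho$.*

## IV. Comparison with Separate Coding

### A. Three Distinct Limits

**Theorem 3.** *Under the hypotheses of Theorem 1 or Theorem 2, if $\rho>0$ and $0<\kappa<1$, then*

$$A_{\rm sep}\le\frac{\kappa C(\rho)}{\gamma_q}<A_{\rm joint}=\kappa\rho<A_{\rm cr}=C^{-1}\big(\kappa C(\rho)\big).$$

For $q=2$ and small $\rho$, the three expressions behave as $\kappa\rho^2$, $\kappa\rho$, and $\sqrt\kappa\,\rho$. Both gaps in agreement can therefore be arbitrarily large factors.

### B. Failure of Discarding at Low Noise

**Theorem 4.** *Let $q\ge2$. If $C(\rho)>\gamma_q\rho$, then $A_{\rm sep}>\kappa\rho$ for all sufficiently small $\kappa>0$. The condition holds whenever $h(p)<\ln q-\gamma_q$, and $\ln q-\gamma_q$ is positive.*

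Since $\ln q-\gamma_q\sim1/q$, discarding is suboptimal at small $\kappa$ for $p\le(1-o(1))/(q\ln q)$. By Theorem 1, it is optimal at every $\kappa\le1$ for $p\ge2/q$. The noise condition in that theorem thus cannot be relaxed by more than a factor $O(\log q)$.

## V. Proofs of Main Theorems

### A. Proof of Theorem 1

For $q\ge3$, the following inequality expresses the known critical point of the mean-field Potts model [8]. We include a proof.

**Lemma 1.** *For $q\ge2$ and every distribution $\nu$ on $\mathcal S$,*

$$\mathrm{KL}(\nu\|u)\ge\gamma_q\,\frac{q}{q-1}\,\|\nu-u\|_2^2 .$$

*Proof.* For $q=2$ this is Pinsker's inequality. Let $q\ge3$, put $\beta=\gamma_qq/(q-1)$, and let $\nu$ minimize the left side minus the right side. Since $x\ln x$ has slope $-\infty$ at zero, $\nu$ has full support. Hence $g(\nu_s)$ does not depend on $s$, where $g(x)=\ln x-2\beta x$.

As $g$ is strictly concave, the coordinates of $\nu$ take at most two values. If they take two, then $g'<0$ at the larger one. That value occurs only once, since otherwise moving mass between two such coordinates would lower the objective. Thus $\nu=W_t(\cdot|s)$ for some $s$ and $t\in[0,1)$, and the objective equals $f(t)=C(t)-\gamma_qt^2$.

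Direct calculation gives $f=f'=0$ at both $0$ and $t_q$. Moreover,

$$f''(t)=\frac{q-1}{(1+(q-1)t)(1-t)}-2\gamma_q$$

is strictly convex. By Rolle's theorem it has two zeros $z_1<z_2$ in $(0,t_q)$. So $f$ is strictly convex on $[0,z_1]$ and on $[z_2,1]$. Each of these intervals contains a double zero of $f$, so $f\ge0$ on both. Between them $f$ is concave, and hence also nonnegative. ∎

**Lemma 2.** *If $S^n$ and $\hat S^n$ are both uniform and $S^n\leftrightarrow V\leftrightarrow\hat S^n$, then*

$$\sum_i\mathbb E\,a(S_i,\hat S_i)\le\frac{I(S^n;V)+I(\hat S^n;V)}{2\gamma_q}.$$

*Proof.* Let $\nu_i$ and $\hat\nu_i$ be the conditional laws of $S_i$ and $\hat S_i$ given $V$. By conditional independence and Lemma 1,

$$\mathbb E[a(S_i,\hat S_i)|V]=\frac{q}{q-1}\langle\nu_i-u,\hat\nu_i-u\rangle\le\frac{\mathrm{KL}(\nu_i\|u)+\mathrm{KL}(\hat\nu_i\|u)}{2\gamma_q}.$$

The numerator has mean $I(S_i;V)+I(\hat S_i;V)$. Sum over $i$, and use the independence of the coordinates of each sequence. ∎

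To prove the theorem, put $\lambda=\rho/t_q^2\le1$ and realize each channel use in two stages:

- With probability $\lambda$, let $V_j$ be the output of $W_{t_q}$ on input $X_j$. Otherwise let $V_j$ be an erasure.
- If $V_j$ is not erased, let $Y_j$ be the output of $W_{t_q}$ on input $V_j$. Otherwise let $Y_j$ be uniform.

The cascade is $\lambda W_{t_q^2}+(1-\lambda)W_0=W_\rho$. The first stage has capacity $\lambda C(t_q)=\gamma_q\rho$, so $I(S^n;V^m)\le m\gamma_q\rho$. For the second stage,

$$I(\hat S^n;V^m)\le I(Y^m;V^m)\le m\ln q-H(Y^m|V^m)=m\lambda C(t_q)=m\gamma_q\rho .$$

Lemma 2 gives (1). ∎

### B. Proof of Theorem 2

Take $\mathcal S=\{\pm1\}$, so that $a(s,\hat s)=s\hat s$, and omit the length superscripts. The function $C$ extends evenly to $[-1,1]$, where $C(x)$ is the divergence from $u$ of a sign with mean $x$. It satisfies $C'=\operatorname{artanh}$, $C''\ge1$, and $C(x)\ge x^2/2$.

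The case $\rho=0$ is trivial. For $0<\rho\le1/50$, define

$$\ell=\frac1{100},\qquad \sigma=\sqrt{\rho^2+\ell(1-\rho^2)},\qquad \tau=\frac\rho\sigma\le\frac15,\qquad \theta=\frac{\operatorname{artanh}\tau}{\sigma},$$

$$\psi(v)=\frac{2}{\theta^2}\ln\cosh(\theta\sqrt v),\qquad v\ge0 .$$

The derivative $\psi'(v)=\tanh(\theta\sqrt v)/(\theta\sqrt v)$ decreases from $1$. Hence $\psi$ is concave and $\psi(v)\le v$.

Suppose for now that $Y_1,\dots,Y_m$ are independent signs of mean $\rho$. The variables

$$\chi_F=\prod_{j\in F}\frac{Y_j-\rho}{\sqrt{1-\rho^2}},\qquad F\subseteq\{1,\dots,m\},$$

form an orthonormal basis for functions of $Y$. For a random scalar or vector $\xi$ jointly distributed with $Y$, put

$$c_F(\xi)=\mathbb E[\xi\chi_F],\qquad N_t(\xi)=\sum_Ft^{|F|}\|c_F(\xi)\|^2 .$$

If the pairs $(V_j,Y_j)$ are i.i.d. and $V\leftrightarrow Y\leftrightarrow\xi$, then

$$\mathbb E\big\|\mathbb E[\xi|V]\big\|^2=N_t(\xi),\qquad t=\operatorname{Var}\big(\mathbb E[\chi_{\{1\}}|V_1]\big), \tag{2}$$

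because the variables $\mathbb E[\chi_F|V]$ are orthogonal with squared norms $t^{|F|}$.

**Proposition 1.** *Let $0<\rho\le1/50$ and let $Y$ be as above. Every $Z\in\{\pm1\}^n$ jointly distributed with $Y$ satisfies*

$$\sum_{i=1}^n\psi\big(N_\ell(Z_i)\big)\le m\psi(\sigma^2)+2.2\,\big[\mathrm{KL}(P_Z\|u)-mC(\rho)\big].$$

Equality holds at $Z=Y$. The proof is in the appendix.

Now take a realistic code. Realize the channel as $X\to V\to Y$, with $W_\tau$ followed by $W_\sigma$, and let $G=\mathbb E[\hat S|V]$. By the Markov structure, $G=\mathbb E[\hat S|V,X]$ and $\mathbb E\langle S,\hat S\rangle=\mathbb E\langle S,G\rangle$. The Donsker–Varadhan inequality, applied conditionally on $V$ with reference measure $u$, gives

$$\theta\,\mathbb E\langle S,\hat S\rangle\le I(S;V)+\sum_i\mathbb E\ln\cosh(\theta G_i)\le mC(\tau)+\frac{\theta^2}{2}\sum_i\mathbb E\,\psi(G_i^2). \tag{3}$$

Condition on $X=x$. The pairs $(x_jV_j,x_jY_j)$ are then i.i.d., with means $\tau$ and $\rho$. For these pairs, the parameter in (2) is $\sigma^2(1-\tau^2)/(1-\rho^2)=\ell$. Jensen's inequality and Proposition 1 with $Z=\hat S$ yield

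$$\sum_i\mathbb E[\psi(G_i^2)|X=x]\le m\psi(\sigma^2)+2.2\,\big[\mathrm{KL}(P_{\hat S|X=x}\|u)-mC(\rho)\big].$$

Since $\hat S$ is uniform, the divergence averages to $I(X;\hat S)\le mC(\rho)$. Substituting in (3),

$$\theta\,\mathbb E\langle S,\hat S\rangle\le m\big[C(\tau)+\ln\cosh(\operatorname{artanh}\tau)\big]=m\tau\operatorname{artanh}\tau=m\theta\rho .$$

This is (1). ∎

### C. Proof of Corollary 1

Discarding codes with $m=\lfloor\kappa n\rfloor$ give $(D^*,0)\in\hat{\mathcal J}$. Conversely, suppose a code achieves $(D,P)$. Its decoder can pass $\hat S^n$ through an optimal Hamming coupling of $P_{\hat S^n}$ with $u$, using private randomness only. The new code is realistic and has distortion at most $D+P$. By (1),

$$D+P\ge\frac{q-1}{q}(1-\kappa\rho)=D^*,$$

and this inequality passes to the closure. ∎

### D. Proofs of Theorems 3 and 4

We use two achievability results of [6]. Let $S\leftrightarrow V\leftrightarrow\hat S$, with $S$ and $\hat S$ uniform. Then the distortion $\mathbb E\,\delta(S,\hat S)$ is asymptotically achievable with an exactly uniform reconstruction block

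- at any rate above $I(S;\hat S)$, with common randomness;
- at any rate above $\max\{I(S;V),I(\hat S;V)\}$, without it.

*Proof of Theorem 3.* Make a separate code realistic as in the preceding proof, and apply Lemma 2 with $V$ equal to its description. This gives $A_{\rm sep}\le\kappa C(\rho)/\gamma_q$. For $q\ge3$, convexity gives $C(\rho)\le(\rho/t_q)C(t_q)=t_q\gamma_q\rho<\gamma_q\rho$. For $q=2$, we have $C(\rho)\le\rho^2<\gamma_2\rho$.

The classical rate-distortion function at agreement $t$ is $C(t)$, attained by the test channel $W_t$, whose output is uniform. Shannon's converse, the first result above, and [3, Theorem 2] therefore give $A_{\rm cr}=C^{-1}(\kappa C(\rho))$. This exceeds $\kappa\rho$ because $C(\kappa\rho)<\kappa C(\rho)$. ∎

*Proof of Theorem 4.* Choose $t>0$ with $C(t)/t^2<C(\rho)/\rho$. We may take $t=t_q$ if $q\ge3$, and a small $t$ if $q=2$. For small $\kappa$, we have $\lambda=\kappa C(\rho)/C(t)\le1$. Use the two-stage construction of Section V-A, with this $\lambda$ and with $t$ in place of $t_q$, as a test channel $S\to V\to\hat S$. Both mutual informations equal $\kappa C(\rho)$, and the agreement is $\lambda t^2>\kappa\rho$.

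Next, $C(\rho)=\ln q-h(p)-p\ln(q-1)$, while

$$\gamma_q\rho=\gamma_q-\frac{q}{q-1}\gamma_qp\le\gamma_q-p\ln(q-1).$$

Hence $C(\rho)-\gamma_q\rho\ge\ln q-\gamma_q-h(p)$. Finally, $\ln2>\gamma_2$, and for $q\ge3$ we have $\ln q-\gamma_q=f(1)>0$ by the strict convexity in the proof of Lemma 1. ∎

## VI. Conclusion

For a uniform source under Hamming distortion and perfect block-level realism, we found the optimal distortion without common randomness over sufficiently noisy symmetric channels, for every $\kappa\le1$. An optimal encoder never looks at the symbols for which it has no channel use. The constant $0.49$ in the binary case was not optimized. The exact noise thresholds, the case $\kappa>1$, and the boundary of $\hat{\mathcal J}$ for $P>0$ are not determined here.

## Appendix: Proof of Proposition 1

We separate the coordinates of $Z$ that nearly copy a coordinate of $Y$ from the others. The others use an uncopied $Y_j$ strictly less efficiently than a copy would. What they gain from an imperfectly copied $Y_j$ is at most what the imperfect copy loses.

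### A. A First-Level Estimate

Let $\Pi$ clip each coordinate of a vector to $[-0.9,0.9]$.

**Lemma 3.** *Let $Z'$ be a uniform vector of signs, let $T$ be a sign jointly distributed with it, and put $w=\mathbb E[Z'T]$.*

*(i) If a sign $T'$ is independent of $Z'$ and $\mathbb E[TT']=1-\epsilon$, then $\|w\|^2\le\sqrt3\,\epsilon^{3/2}$.*

*(ii) In all cases, $\|\Pi w\|^2\le0.865$.*

*Proof.* (i) Assume $w\ne0$ and let $L=\langle w,Z'\rangle/\|w\|$. Then

$$\|w\|=\mathbb E[L(T-T')]=2\,\mathbb E[(-T'L)\mathbf 1\{T\ne T'\}].$$

The variable $-T'L$ is symmetric with fourth moment at most $3$, so its positive part has fourth moment at most $3/2$. Since $\Pr(T\ne T')=\epsilon/2$, Hölder's inequality gives $\|w\|\le2(3/2)^{1/4}(\epsilon/2)^{3/4}$. Squaring proves (i).

(ii) Let $x=\|w\|_\infty$. Suppose first that $x\le1/2$, and put $L=\langle w,Z'\rangle$. We use the characteristic function of $L$, as in Haagerup's treatment of Khintchine's inequality [12]. Since $1+\cos\pi L=1-\cos\pi(L-T)\le\pi^2(L-T)^2/2$,

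$$1-\|w\|^2=\mathbb E(L-T)^2\ge\frac2{\pi^2}\Big(1+\prod_i\cos\pi w_i\Big)\ge\frac2{\pi^2}>0.2 .$$

If $x>1/2$, choose $i$ with $|w_i|=x$. Apply (i) to the other coordinates, with $T'=\operatorname{sign}(w_i)Z'_i$, to obtain

$$\|\Pi w\|^2\le\min(x,0.9)^2+\sqrt3\,(1-x)^{3/2}.$$

The right side is convex on $[0.5,0.9]$, is below $0.865$ at both endpoints, and decreases on $[0.9,1]$. ∎

### B. Matching and Coupling

Choose a maximal matching among the pairs $(i,j)$ with $|\operatorname{Cov}(Z_i,Y_j)|\ge0.9$. Relabeling coordinates and changing signs of coordinates of $Z$ do not affect the proposition. We may thus assume that the matched pairs are $(j,j)$ for $j\le k$, with positive covariances. By maximality,

$$|\operatorname{Cov}(Z_i,Y_j)|<0.9\qquad\text{for } i>k,\ j>k. \tag{4}$$

For $j\le k$, write $b_j=\mathbb EZ_j$ and $\mathbb E[Z_jY_j]=1-\epsilon_j$. Then $|b_j-\rho|\le\epsilon_j$. It follows that $0.9\le1-\epsilon_j-\rho b_j\le1-(1-\rho)\epsilon_j$, and so

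$$\epsilon_j\le0.103. \tag{5}$$

Put $\mathcal E=\sum_{j\le k}\epsilon_j$.

Let $B_i=\mathbb E[Z_i|Z^{i-1}]$ and $\Delta=\sum_{i>k}\mathbb E\,C(B_i)$. The chain rule and Jensen's inequality give

$$\mathrm{KL}(P_Z\|u)=\sum_i\mathbb E\,C(B_i)\ge\sum_{j\le k}C(b_j)+\Delta. \tag{6}$$

We couple $Z_{>k}=(Z_i)_{i>k}$ to a uniform vector $Z'$ by Marton's sequential construction [9]. If $Z_iB_i>0$, obtain $Z'_i$ by flipping $Z_i$ with probability $|B_i|/(1+|B_i|)$, using fresh randomness. Otherwise set $Z'_i=Z_i$. Then

$$\mathbb E[Z'_i|Z,Y]=\frac{Z_i-B_i}{1+|B_i|}.$$

Thus $Z'_i$ has mean zero given $Z^{i-1}$ and the earlier coordinates of $Z'$. Consequently, $Z'$ is uniform and independent of $Z^k$.

Let $Q=Z_{>k}-\mathbb E[Z'|Z,Y]$. Then $c_F(Z_{>k})=c_F(Z')+c_F(Q)$ for every $F$. Also $\mathbb EQ_i=\mathbb EB_i$ and $\mathbb EQ_i^2=\mathbb E[2B_i^2/(1+|B_i|)]$. Since $C(x)\ge x^2/2$,

$$\|\mathbb EQ\|^2\le2\Delta,\qquad \mathbb E\|Q\|^2\le4\Delta. \tag{7}$$

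### C. The Unmatched Coordinates

*First level.* For $j\le k$, Lemma 3(i) with $T=Y_j$ and $T'=Z_j$ gives

$$\|c_{\{j\}}(Z_{>k})\|\le\Big(\frac{\sqrt3\,\epsilon_j^{3/2}}{1-\rho^2}\Big)^{1/2}+\|c_{\{j\}}(Q)\|. \tag{8}$$

For $j>k$, let $w=\mathbb E[Z'Y_j]$ and $v=\operatorname{Cov}(Z_{>k},Y_j)$. By (4), $\Pi v=v$. As $\Pi$ is nonexpansive, $\|v\|\le\|\Pi w\|+\|v-w\|$. Dividing by $\sqrt{1-\rho^2}$ and using Lemma 3(ii),

$$\|c_{\{j\}}(Z_{>k})\|\le\Big(\frac{0.865}{1-\rho^2}\Big)^{1/2}+\|c_{\{j\}}(Q)\|. \tag{9}$$

*Higher levels.* Obtain $V'$ by passing $Y$ through $W_{0.8}$ with fresh noise. Since $V'_j$ is binary, the parameter in (2) is the squared correlation coefficient of $V'_j$ and $Y_j$:

$$t=\frac{0.64(1-\rho^2)}{1-0.64\rho^2}\ge0.639 .$$

The vector $Z'$ is uniform and independent of $Z^k$, so

$$\tfrac12N_t(Z')\le\sum_{i>k}I(Z'_i;V')\le I(Z';V')\le I(Z';V'|Z^k)\le I(Y;V'|Z^k).$$

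We have $H(V'|Y,Z^k)=m(\ln2-C(0.8))$. For $j\le k$,

$$H(V'_j|Z_j)\le H(V'_jZ_j)=\ln2-C\big(0.8(1-\epsilon_j)\big),$$

where $V'_jZ_j$ denotes the product. By convexity and $C'(0.8)=\ln3$,

$$I(Y;V'|Z^k)\le0.8(\ln3)\,\mathcal E+C(0.8)(m-k)\le0.879\,\mathcal E+0.369(m-k).$$

Therefore

$$\sum_{|F|\ge2}\ell^{|F|}\|c_F(Z')\|^2\le\frac{\ell^2}{t^2}N_t(Z')\le\ell\,\big[0.044\,\mathcal E+0.019(m-k)\big]. \tag{10}$$

*Summing the levels.* Apply $(x+y)^2\le\frac{10}9x^2+10y^2$ to (8), to (9), and to the triangle inequality for each $|F|\ge2$. By Bessel's inequality and (7), the term $F=\emptyset$ and all the terms involving $Q$ contribute at most

$$\|\mathbb EQ\|^2+10\ell\big(\mathbb E\|Q\|^2-\|\mathbb EQ\|^2\big)=0.9\|\mathbb EQ\|^2+0.1\,\mathbb E\|Q\|^2\le2.2\Delta .$$

For the other terms, use (5), (10), and $1-\rho^2\ge0.9996$, together with

$$\frac{10}{9}\Big(\frac{\sqrt{0.309}}{0.9996}+0.044\Big)<0.67,\qquad \frac{10}{9}\Big(\frac{0.865}{0.9996}+0.019\Big)<0.983 .$$

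Since $\psi(v)\le v$, we obtain

$$\sum_{i>k}\psi\big(N_\ell(Z_i)\big)\le N_\ell(Z_{>k})\le2.2\Delta+0.67\,\ell\,\mathcal E+0.983\,\ell\,(m-k). \tag{11}$$

### D. The Matched Coordinates

Fix $j\le k$, and write $\epsilon=\epsilon_j$, $b=b_j$, and $e=Y_j-Z_j$. Then $|e|=2$ with probability $\epsilon/2$, and $e=0$ otherwise. Also $\mathbb Ee=\rho-b$ and $\mathbb E[eY_j]=\epsilon$. Expanding the quadratic form $N_\ell(Y_j-e)$ gives

$$N_\ell(Z_j)=\sigma^2+b^2-\rho^2-2\ell\epsilon+2\ell\rho(\rho-b)+\sum_{F\ne\emptyset}\ell^{|F|}c_F(e)^2 .$$

Each $\chi_{\{i\}}$ has fourth moment $(1+3\rho^2)/(1-\rho^2)\le3$. By independence, every linear combination of them with unit variance also has fourth moment at most $3$. Duality and Hölder's inequality then give

$$\sum_{|F|=1}c_F(e)^2\le\sqrt3\,\|e\|_{4/3}^2=\sqrt6\,\epsilon^{3/2}\le0.787\,\epsilon .$$

The levels $|F|\ge2$ contribute at most $\ell^2\,\mathbb Ee^2=0.02\,\ell\epsilon$, and $2\ell\rho(\rho-b)\le0.04\,\ell\epsilon$. Hence

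$$N_\ell(Z_j)\le\sigma^2+b^2-\rho^2-1.15\,\ell\epsilon. \tag{12}$$

Let $\alpha=\psi'(\sigma^2)=\tau/\operatorname{artanh}\tau$. Since $\tau\le1/5$, we have $0.986\le\alpha\le1$. The function $\varphi(x)=\alpha x^2-2.2\,C(x)$ is concave, and

$$|\varphi'(\rho)|=2.2\operatorname{artanh}\rho-2\alpha\rho\le0.229\,\rho\le0.46\,\ell .$$

Thus $\varphi(b)-\varphi(\rho)\le0.46\,\ell\epsilon$. Put $K=\psi(\sigma^2)-2.2\,C(\rho)$. The tangent bound for $\psi$ at $\sigma^2$ and (12) yield

$$\psi\big(N_\ell(Z_j)\big)-2.2\,C(b)\le K+\varphi(b)-\varphi(\rho)-1.15\,\alpha\ell\epsilon\le K-0.67\,\ell\epsilon, \tag{13}$$

because $1.15\times0.986-0.46>0.67$.

### E. Completion of the Proof

Use $\ln\cosh x\ge x^2/2-x^4/12$ at $x=\theta\sigma\le0.203$. This gives $\psi(\sigma^2)\ge0.993\,\sigma^2$. Since $2.2\,C(\rho)\le1.101\rho^2$ and $\rho^2\le0.04\,\ell$,

$$K\ge0.993(\ell+0.99\rho^2)-1.101\rho^2\ge0.988\,\ell .$$

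Sum (13) over $j\le k$, add (11), and apply (6). The terms in $\mathcal E$ cancel, leaving

$$\sum_{i=1}^n\psi\big(N_\ell(Z_i)\big)-2.2\,\mathrm{KL}(P_Z\|u)\le kK+0.983\,\ell\,(m-k)\le mK .$$

This is the proposition. ∎
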